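# Size and Strength of Monotone Formulations for Critical Nodes in Interdependent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the stage-by-stage formulation of Veremyev, Pavlikov, Pasiliao, Thai and Boginski for minimizing the number of operational nodes can be strengthened while remaining compact. We consider *monotone* formulations, which may use arbitrary auxiliary variables and bound each variable from above by affine functions with nonnegative coefficients. The integrality gap is measured on the number of failed nodes. With $n$ nodes, budget $k$ and $S$ stages, the original formulation has a worst-case gap of order $(n/k)^{1-1/S}$, and $O(n^2/(kg))$ additional nonzero coefficients reduce it to any $g\ge2$. Our main result is a converse. For $g$ up to a small fixed power of $n/k$, there are sparse networks of cascade depth two on which every monotone formulation with gap at most $g$ has $\Omega(n^2/(kg^{29}\log^2(n/k)))$ nonzeros. Even on networks with at most $n$ arcs, size $n(n/k)^{1-\varepsilon}$ can force a gap polynomial in $n/k$. We extend the bound to aggregated cuts, when nodes carry 0–1 weights, and to monotone scenario-based CVaR models.

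**Keywords** Interdependent Networks · Cascading Failures · Critical Nodes · Integrality Gap · Extended Formulations

## 1 Introduction

When two infrastructure systems depend on each other, the loss of a few components can spread back and forth between them. A standard way to assess this vulnerability is to find $k$ nodes whose removal leaves the fewest nodes operational after $S$ stages of failures. Veremyev et al. [11] call this problem CNPIN-1 and solve it with a mixed integer program, $F_1$-DR, that follows the cascade one stage at a time. On a network with $n$ nodes and $m$ interdependence arcs, this program has only $O((n+m)S)$ nonzero coefficients.

The price of compactness is a weak linear relaxation, which counts a failure once for every route along which it can arrive. One can instead list, for each node, all nodes whose removal disables it. The resulting maximum coverage model has integrality gap at most $e/(e-1)$, but it may have quadratically many nonzeros even when the network is sparse.

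In this paper, we ask whether a formulation can be both compact and strong. We consider monotone formulations (Definition 1), a class that contains both models above and allows any auxiliary variables, real coefficients and cyclic dependencies. Gaps refer to the number of failed nodes, and $R=n/k$ is assumed large. The results are as follows:

- The gap of $F_1$-DR is $O(R^{1-1/S})$, and this order is attained. Adding $O(n^2/(kg))$ nonzeros reduces it to any $g\ge 2$ (Propositions 1 and 2).
- For $2\le g\le R^{c_0}$, where $c_0>0$ is an absolute constant, a monotone formulation with gap at most $g$ may need $\Omega(n^2/(kg^{29}\ln^2R))$ nonzeros, already for $S=2$ (Theorem 1). For fixed $g$ this matches the upper bound within a factor $O(\ln^2R)$.
- On some networks with at most $n$ arcs, every monotone formulation of size $nR^{1-\varepsilon}$ has a gap polynomial in $R$ (Corollary 1).
- On some sparse networks, every attack leaves 99% of the nodes operational, yet no monotone relaxation of size $o(n^2/(k\ln^2R))$ certifies more than 1% (Theorem 2).

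Versions of the main bound hold for aggregated inequalities with 0–1 node weights (Theorem 3) and for monotone scenario models (Corollary 2). All bounds are unconditional and allow unlimited time for constructing the formulation. They do not cover formulations with unrestricted signs.

### 1.1 Related Previous Work

Cascades between coupled networks were analyzed in [2]. The recursive constraints considered here were introduced in [12] and applied to critical nodes in [11], where the formulations are evaluated computationally. Valid inequalities for a related time-indexed cascade model appear in [3]. The study [5] analyzes sparse cutting planes for sparse integer programs. It restricts the support of each cut, whereas we restrict the total number of nonzeros and allow new variables. Extension complexity [13] counts inequalities, so it cannot give our bounds: the coverage model has only $O(n)$ of them.

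The closest published lower bound that we know is due to Find et al. [7]. They construct Boolean matrices with OR-circuits of size $O(n)$ whose exact evaluation by additions takes size $\Omega(n^{3/2}/\log^2n)$. An addition circuit that evaluates the coverage constraints is a special monotone formulation with constant gap. Our bounds are nearly quadratic, and they allow weights, minima, cycles and overestimation by a polynomial factor.

Several ingredients are borrowed. Counting matrix entries by rectangles goes back to Nechiporuk, Mehlhorn and Pippenger (see [9]). Uniquely intersecting pairs are central to lower bounds for set disjointness [10]. We also use the theory of polyhedra with a least or greatest element [4] and a regularization argument in the style of Erdős and Simonovits [6].

## 2 Monotone Formulations: Basic Model

An interdependent network has a node set $V=V_1\cup V_2$ of size $n$ and $m$ arcs, each joining the two layers. An arc $(u,v)$ means that the failure of $u$ causes the failure of $v$ at the next stage. Edges inside a layer do not affect CNPIN-1 and are omitted. The depth of cascade $S^*$ is the largest finite directed distance.

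An *attack* is a set $C\subseteq V$ with $|C|\le k$, where $1\le k\le n$. Let $D(C)$ be the set of nodes at distance at most $S$ from $C$, and let $B(v)=\{u:v\in D(u)\}$. The number of operational nodes is $F_1(C,S)=n-|D(C)|$, so CNPIN-1 amounts to computing $\mathrm{OPT}=\max_C|D(C)|$. The convex hull of the attack indicators $\mathbf 1_C$ is
$$X_k=\{x\in[0,1]^V:x(V)\le k\},$$
where $x(I)=\sum_{u\in I}x_u$. In this notation the relaxation of the model in [11] reads as follows.

**Problem 1 (relaxation of $F_1$-DR)**
$$\max\ z^S(V)\quad\text{subject to}\quad z^0\in X_k,\qquad z^j_v\le z^{j-1}_v+\sum_{\text{arcs }(u,v)}z^{j-1}_u,\qquad 0\le z^j_v\le1,$$
for all $v\in V$ and $j=1,\dots,S$.

**Definition 1 (Monotone formulation)** A monotone formulation has variables $x\in X_k$, $y\in[0,1]^V$ and any finite number of real variables $z_j$. It consists of finitely many inequalities of the forms
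$$z_j\le\ell(x,z),\tag{1}$$
$$a\,y_v\le\ell(x,z),\qquad a\ge0.\tag{2}$$
Each $\ell$ is an affine function with nonnegative coefficients and an arbitrary constant term. For every attack $C$, the pair $(x,y)=(\mathbf 1_C,\mathbf 1_{D(C)})$ must extend to a feasible point.

**Definition 2 (Size and gap)** The size of a formulation is the number of nonzero coefficients of variables in (1)–(2). Its value $\mathrm{LP}$ is the maximum of $y(V)$, and its gap is $\mathrm{LP}/\mathrm{OPT}$.

Problem 1 is monotone, with $x=z^0$ and $y=z^S$. Its lower bounds on $z$ are inequalities (2) with $a=0$. Definition 1 does not require exactness at integer $x$, which only strengthens the lower bounds. The formulations in Section 3 are exact.

## 3 Upper Bounds on the Integrality Gap

We use the following result of Ageev and Sviridenko [1]. For any sets $B(v)\subseteq V$ and any $x\in X_k$, some set of at most $k$ nodes meets at least
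$$(1-1/e)\sum_v\min\{1,x(B(v))\}\tag{3}$$
of the sets $B(v)$.

**Proposition 1** *The gap of Problem 1 is at most $\frac{e}{e-1}R^{1-1/S}$. If $S\ge2$ and $R=a^S$ for an even integer $a$, some network has gap at least $\frac12R^{1-1/S}$.*

*Proof* Let $\phi(\beta)$ be the value of the one-stage relaxation with real budget $\beta$. This function is concave and nondecreasing, with $\phi(0)=0$ and $\phi(k)\ge k$. Hence $\phi(\beta)\le\beta\phi(k)/k$ for $\beta\ge k$. Since $z^j(V)\le\phi(z^{j-1}(V))$, induction gives $\mathrm{LP}\le k(\phi(k)/k)^S$. Together with $\mathrm{LP}\le n$, this yields $\mathrm{LP}\le R^{1-1/S}\phi(k)$. By (3), $\phi(k)\le\frac e{e-1}\mathrm{OPT}$.

For the second claim, take disjoint complete bipartite graphs with $a$ nodes on each side and arcs in both directions. The point $z^j_v=a^j/R$ is feasible and has value $n$, while $\mathrm{OPT}\le2ak$. □

**Proposition 2** *For any $\lambda>0$, adding $O(n^2/(\lambda k))$ nonzeros to Problem 1 gives a monotone formulation with gap at most $(1+\lambda)\frac e{e-1}$.*

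*Proof* Add $y_v\le x(B(v))$ whenever $|B(v)|\le R/\lambda$. Given a feasible point, set $x'=(x+(\lambda/R)\mathbf 1)/(1+\lambda)\in X_k$. For every $v$, either the new inequality or the bound $y_v\le1$ gives $y_v\le(1+\lambda)\min\{1,x'(B(v))\}$. Now apply (3) to $x'$. □

## 4 Lower Bounds: Deterministic Setup

We first show that a small monotone formulation must account for most failures in large rectangular groups of pairs. We then construct networks in which all such groups are wasteful.

### 4.1 From formulations to rectangles

Consider a monotone formulation of size $s$. Fix one feasible extension for every attack, and impose a constant upper bound on all $z_j$ that is large enough to retain these extensions. This cannot increase $\mathrm{LP}$, and it adds no variable to any right-hand side. Write $w=(z,y)$.

**Lemma 1** *For every $\bar x\in X_k$ there is a coordinatewise greatest $w^*=(z^*,y^*)$ feasible at $\bar x$. Moreover, there are nonnegative matrices $W,H$ with at most $s$ nonzeros in total, and a vector $\omega\ge0$, with the following properties. The spectral radius of $W$ is less than one, and the matrix $M$ formed by the $y$-rows of $(I-W)^{-1}H$ satisfies*
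$$y^*=M\bar x+\omega,\qquad M_{vu}+\omega_v\ge1\ \text{ whenever }v\in D(u).$$

*Proof* Keep only the upper bounds on coordinates of $w$, including $y\le\mathbf 1$, and scale their left-hand coefficients to one. At $\bar x$ this system is bounded above and closed under coordinatewise maximum. It is feasible because $\bar x$ is a convex combination of attacks. Thus a maximizer $w^*$ of $\sum_jw_j$ is its greatest solution. The omitted inequalities are preserved when $w$ increases, so $w^*$ satisfies them too.

Take optimal dual multipliers for this maximization. Let $\pi_j$ be the total multiplier of the upper bounds on $w_j$. Dual feasibility gives $\pi_j\ge1$. Averaging these bounds in proportion to their multipliers gives a valid system
$$w\le Ww+Hx+d,\qquad\text{with}\quad \pi^\top(I-W)=\mathbf 1^\top.$$
It is tight at $(\bar x,w^*)$ by complementary slackness. The matrices $W,H$ are nonnegative and have at most $s$ nonzeros.

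Since $\pi>0$ and $\pi^\top W<\pi^\top$, the spectral radius of $W$ is less than one, and $(I-W)^{-1}\ge0$. Let $\omega$ be the $y$-part of $(I-W)^{-1}d$. Every feasible point then satisfies $y\le Mx+\omega$, with equality at $(\bar x,w^*)$. The empty attack gives $\omega\ge0$, and the attack $\{u\}$ gives the last claim. □

Fix sets $A,T\subseteq V$, called *sources* and *targets*, and a positive integer $t\le\min\{|A|,|T|\}$. A *$t$-rectangle* is a set $X\times Y\subseteq A\times T$ with $|X|=|Y|=t$. We identify the pair $(u,v)$ with the matrix position in row $v$ and column $u$.

**Lemma 2** *The restriction of $M$ to rows $T$ and columns $A$ equals $M'+M''$. Here $M'$ is a nonnegative combination of indicators of $t$-rectangles, and $M''\ge0$ has at most $t^2s+t|T|$ nonzeros.*

*Proof* For a nonnegative vector $a$ with at least $t$ coordinates, define
$$\tau(a)=\min_{|J|<t}\frac{\sum_{i\notin J}a_i}{t-|J|},\qquad f(a)_i=\min\{a_i,\tau(a)\},\qquad \bar f(a)=a-f(a).$$
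These maps are continuous. Let $J$ attain the minimum. Comparison with $J\setminus\{i\}$ shows that $a_i\ge\tau$ for $i\in J$. For $i\notin J$ we have $a_i\le\tau$: this is immediate if $|J|=t-1$, and otherwise follows by comparison with $J\cup\{i\}$.

Therefore $\bar f(a)$ has fewer than $t$ nonzeros, while the entries of $f(a)$ lie in $[0,\tau]$ and sum to $t\tau$. The polytope $\{\xi:0\le\xi\le\mathbf 1,\ \sum_i\xi_i=t\}$ is integral. Hence $f(a)$ is a nonnegative combination of indicators of $t$-sets.

Restrict $H$ to the columns $A$ and put $\Gamma=(I-W)^{-1}$. Apply $f$ and $\bar f$ to matrices row by row. Since $W\Gamma H+H=\Gamma H$, the map $P\mapsto\bar f(WP+H)$ sends the box $0\le P\le\Gamma H$ into itself. By Brouwer's theorem it has a fixed point $P$. With $F=f(WP+H)$ we obtain $P+F=WP+H$, that is,
$$\Gamma H=P+\Gamma F.$$
Every row of $P$ has fewer than $t$ nonzeros, so $F$ has at most $ts$ nonzeros.

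Let $F_j$ be row $j$ of $F$, let $\Gamma_j$ be column $j$ of $\Gamma$ restricted to the rows $y_v$ with $v\in T$, and let $P_T$ consist of the same rows of $P$. Then
$$M'=\sum_jf(\Gamma_j)F_j,\qquad M''=P_T+\sum_j\bar f(\Gamma_j)F_j$$
have the stated properties. □

**Definition 3 (Thin set)** A set $U\subseteq A\times T$ is $(t,\eta)$-thin if every $t$-rectangle contains at most $\eta t^2$ of its pairs.

**Proposition 3** *Let $|A|=kN$ for a positive integer $N$, and let $\bar x=\mathbf 1_A/N$. Suppose that $U$ is $(t,\eta)$-thin, that $v\in D(u)$ for all $(u,v)\in U$, and that each target lies in at most $\eta N$ pairs of $U$. Then every monotone formulation of size $s$ satisfies*
$$\mathrm{LP}\ge y^*(T)\ge\frac{|U|-t^2s-t|T|}{\eta N}.$$

*Proof* By Lemmas 1 and 2, $M'_{vu}+\omega_v\ge1$ for all but $t^2s+t|T|$ pairs of $U$. Hence
$$|U|-t^2s-t|T|\le\sum_{(u,v)\in U}(M'_{vu}+\omega_v)\le\eta\sum_{u\in A,\,v\in T}M'_{vu}+\eta N\omega(T).$$
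Since $M'\le M$, the right-hand side is at most $\eta Ny^*(T)$. □

### 4.2 Network construction

Fix integers $h\ge1$ and $b\ge30$. The first layer of a *block* consists of $N$ sources and $N'$ targets. Each of them receives an $h\times b$ array of symbols, all chosen independently and uniformly from $[b]=\{1,\dots,b\}$.

The second layer has $b^{2h}$ *relays*, one for each tuple $((i_1,\sigma_1),\dots,(i_h,\sigma_h))$ of pairs from $[b]^2$. An array *matches* this relay if its entry $(j,i_j)$ equals $\sigma_j$ for every $j$. Each source has an arc to every relay it matches, and each target has an arc from every relay it matches. The block thus has $(N+N')b^h$ arcs.

For $S\ge2$, a source disables a target exactly when their arrays agree in at least one position of every row. Let $U_0$ be the set of pairs that agree in *exactly* one position of every row. For a given pair, these two events have probabilities
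$$\delta=\bigl(1-(1-1/b)^b\bigr)^h\le e^{-0.44h},\qquad\gamma=(1-1/b)^{(b-1)h}\ge e^{-h}.\tag{4}$$

The idea behind $U_0$ is that the number of agreements in a row is close to Poisson with mean one, and so takes the values zero and one about equally often. Forcing an agreement therefore does almost nothing to make a unique agreement more likely. The next lemma is the quantitative statement that we need.

**Lemma 3** *Let $1\le r\le b$ be an integer and $\theta=e^{-h(1-3r/b)}$. If $G$ is a fixed set of source–target pairs with maximum degree at most $r$, then $\Pr(G\subseteq U_0)\le\theta^{|G|}$. In particular, $\gamma\le\theta$.*

*Proof* The rows are independent, so assume $h=1$. Order the targets and condition on their symbols. For $(u,v)\in G$, call a position a *collision* if $v$ has the same symbol there as an earlier neighbor of $u$ in $G$. Let $c_{uv}$ be the number of collisions.

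Fix $u$ and examine its neighbors in order. On reaching $v$, condition on the sets of positions where $u$ agrees with each earlier neighbor, and suppose that all are singletons. At these fewer than $r$ positions, and at collisions, agreement with $v$ is already determined. At the other positions agreements are independent, with probabilities between $1/b$ and $1/(b-r+1)\le r/b$. Their number $Z$ has mean $\mu\ge1-(r+c_{uv})/b$, and
$$\Pr(Z=0)\le e^{-\mu},\qquad\Pr(Z=1)\le\mu e^{-\mu+r/b}\le e^{-1+r/b}.$$
Given the determined agreements, at most one value of $Z$, either zero or one, produces exactly one agreement in total. The conditional probability of this event is thus at most $\exp(-1+(r+c_{uv})/b)$. Since the sources are independent,
$$\Pr(G\subseteq U_0)\le e^{-|G|(1-r/b)}\ \mathbb E\exp\Bigl(\sum_{(u,v)\in G}c_{uv}/b\Bigr).$$

Now reveal the target symbols one at a time, following the order of the targets. A symbol of $v$ contributes some $\xi\le\deg_G(v)/b\le1$ to the exponent, with conditional mean at most $\deg_G(v)r/b^2$. Using $e^\xi\le1+2\xi$ and multiplying over all symbols bounds the expectation by $e^{2|G|r/b}$. □

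To obtain polynomial gaps we must control rectangles whose sides are much longer than $b$. We do so by counting their subgraphs of small degree.

**Lemma 4** *Let $N'=N$, let $r\le b$ be a positive multiple of $256$, and let $\eta_0\ge4\theta N^{768/r}$. If $t_0$ is an integer with $r/\eta_0^2\le t_0\le N$, then $U_0$ is $(t_0,\eta_0)$-thin with probability at least $1-1/(N-1)$.*

*Proof* Suppose that some $t_0$-rectangle contains more than $\eta_0t_0^2$ pairs of $U_0$, which we view as edges. Among its nonempty square subrectangles, choose $X\times Y$, with side $a$ and $E$ edges, to maximize $\kappa=E/a^{3/2}$. Then $\kappa>\eta_0\sqrt{t_0}$ and $\kappa^2\le a\le t_0$. It follows that
$$E>\eta_0a^2,\qquad E/a\ge\kappa^2>r.$$

Let $X'\subseteq X$ consist of the vertices of degree greater than $16E/a$, so that $|X'|<a/16$. By maximality, $X'$ and any $|X'|$ vertices of $Y$ span at most $\kappa|X'|^{3/2}$ edges. Averaging shows that $X'$ meets at most $\kappa a\sqrt{|X'|}\le E/4$ edges. The same holds in $Y$. Deleting these vertices on both sides leaves at least $E/2$ edges and maximum degree at most $16E/a$.

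From this graph choose a sequence of $L=ra/256$ distinct edges, using each vertex at most $r$ times. At any step at most $2L/r$ vertices are saturated, and they block at most $E/8$ edges. At most $L\le E/8$ edges have already been chosen. Hence there are at least $(E/4)^L\ge(\eta_0a^2/4)^L$ such sequences.

For a fixed rectangle of side $a$, Lemma 3 bounds the expected number of such sequences in $U_0$ by $(a^2\theta)^L$. By Markov's inequality, the probability that some rectangle of side $a$ contains the required number is at most
$$N^{2a}(4\theta/\eta_0)^{ra/256}\le N^{-a}.$$
Summing over $a\ge1$ completes the proof. □

We need two further observations. First, suppose that $b^h\le N^{1/10}$ and $N\le N'=O(N)$. The following counts are binomial:

- the targets disabled by a given source, with mean $\delta N'$;
- the targets disabled by a given relay, with mean $N'/b^h$;
- the sources disabling a given target, with mean $\delta N$;
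- the pairs of $U_0$ containing a given target, with mean $\gamma N$.

All means are at least $N^{9/10}$, because $\delta\ge\gamma\ge b^{-h}$. By Chernoff's bound, with probability $1-o(1)$ all these counts are within a factor $1\pm N^{-1/4}$ of their means. We call such a block *regular*. In a regular block, $S^*=2$ and every node $u$ has $|D(u)|\le(1+o(1))\delta N'$.

Second, take $k$ disjoint copies of a block, and let $U$ be the union of the copies of $U_0$. Then
$$U_0\text{ is }(t_0,\eta_0)\text{-thin}\quad\Longrightarrow\quad U\text{ is }(t,\eta_0+2t_0/t)\text{-thin}.\tag{5}$$
Indeed, let a $t$-rectangle meet copy $i$ in $X_i\times Y_i$. If both sides have at least $t_0$ elements, averaging bounds its number of pairs of $U$ by $\eta_0|X_i||Y_i|$. Otherwise this number is at most $t_0(|X_i|+|Y_i|)$. Summing over $i$ gives (5).

### 4.3 Size versus integrality gap

**Theorem 1** *There are absolute constants $c_0,c_1>0$ with the following property. Let $R=n/k$ and $2\le g\le R^{c_0}$, and put*
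$$K=\Bigl(\frac{c_1\ln R}{\ln g}\Bigr)^{c_1\ln g},\qquad s_0=\frac{c_0\,n^2}{k\,g^{29}\ln^2R}.$$
*There is a network with $n$ nodes, at most $nK\le nR^{1/20}$ arcs and $S^*=2$ on which, for any $S\ge2$, every monotone formulation of size at most $s_0$ has gap greater than $g$.*

*Proof* Set
$$N=N'=\lfloor R/3\rfloor,\qquad h=\lceil5\ln(96g)\rceil,\qquad r=256\lceil30(\ln N)/h\rceil,\qquad b=30r.$$
Then $b^h\le K$ for a suitable $c_1$. Writing $g=R^\varphi$, we have $K=R^{c_1\varphi\ln(c_1/\varphi)}$. Thus a small $c_0$ ensures $K\le R^{1/20}\le N^{1/10}$. It also makes $R\ge2^{1/c_0}$ as large as needed.

These choices give $\theta=e^{-0.9h}$ and $N^{768/r}\le e^{0.1h}$. Put
$$\eta_0=4e^{-0.8h},\qquad t_0=\lceil r/\eta_0^2\rceil,\qquad t=\lceil t_0/\eta_0\rceil=O(re^{2.4h}).$$
Since $b>e^8$, we have $e^h\le N^{1/80}$, and so $t=o(\gamma N)$. By Lemma 4, some regular block has a $(t_0,\eta_0)$-thin set $U_0$. A block has at most $3N$ nodes. Take $k$ copies and add isolated nodes to reach $n$ nodes. There are at most $nK$ arcs, and
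$$\mathrm{OPT}\le2k\delta N,\qquad|U|\ge k\gamma N^2/2.$$

By (5), $U$ is $(t,\eta)$-thin for $\eta=12e^{-0.8h}$. Each target lies in at most $2\gamma N\le\eta N$ of its pairs. Also $t^2/\gamma=O(r^2e^{5.8h})=O(g^{29}\ln^2R)$, so for small $c_0$,
$$t^2s_0\le k\gamma N^2/8,\qquad t|T|=tkN\le k\gamma N^2/8.\tag{6}$$
Proposition 3 and (4) now give
$$y^*(T)\ge\frac{k\gamma N}{4\eta}\ge\frac{e^{0.24h}}{96}\cdot2k\delta N>g\cdot2k\delta N.\tag{7}$$
Hence $\mathrm{LP}>g\cdot\mathrm{OPT}$. □

For fixed $g$ and $S$, the arcs of these networks and the nonzeros of Problem 1 both number $n(\ln R)^{O(1)}$. By Theorem 1 and Proposition 2, the smallest monotone formulation with gap at most $g$ has size between $\Omega(n^2/(k\ln^2R))$ and $O(n^2/k)$.

**Corollary 1** *For every $\varepsilon\in(0,1)$ there is $\varphi>0$ such that the following holds whenever $R$ is sufficiently large. There is a network with $n$ nodes, at most $n$ arcs and $S^*=2$ on which, for $S\ge2$, every monotone formulation of size at most $nR^{1-\varepsilon}$ has gap greater than $R^\varphi$.*

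*Proof* Apply Theorem 1 with $n'=\lceil nR^{-\varepsilon/4}\rceil$ nodes and $g=R^\varphi$. For small $\varphi$ we have $K\le R^{\varepsilon/5}$, so there are at most $n$ arcs. The size threshold is $\Omega(nR^{1-\varepsilon/2-29\varphi}/\ln^2R)$, which exceeds $nR^{1-\varepsilon}$. Add $n-n'$ isolated nodes. This affects neither (7) nor the bound $\mathrm{OPT}\le2k\delta N$. □

The next result concerns the original objective $F_1$ and shows that the additive error can be almost the whole network.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds whenever $R$ is sufficiently large. There is a network with $n$ nodes, $n(\ln R)^{O_\varepsilon(1)}$ arcs and $S^*=2$ on which, for $S\ge2$, every attack has $F_1(C,S)\ge(1-\varepsilon)n$, whereas every monotone formulation of size at most $c_\varepsilon n^2/(k\ln^2R)$ has $n-\mathrm{LP}\le\varepsilon n$.*

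*Proof* Let $\beta=\varepsilon/10$ and fix $h$ with $e^{-0.44h}\le\varepsilon/2$. Set
$$N=\lfloor\beta R\rfloor,\quad N'=\lfloor(1-2\beta)R\rfloor,\quad r=\lceil9e^h\beta^{-2}\ln R\rceil,\quad b=r\lceil30h/\beta\rceil.$$
Then $e^{-h}\le\theta\le(1+\beta)e^{-h}$. Let $Z$ count the pairs of $U_0$ in a fixed $r$-rectangle. Expanding over its subsets and using Lemma 3 gives $\mathbb E(1+\beta)^Z\le(1+\beta\theta)^{r^2}$. By Markov's inequality,
$$\Pr\bigl(Z\ge(1+\beta)\theta r^2\bigr)\le e^{-\beta^2\theta r^2/3}\le R^{-3r}.$$
There are at most $R^{2r}$ such rectangles. Hence some regular block has an $(r,\eta_0)$-thin set $U_0$ with $\eta_0=(1+\beta)^2e^{-h}$.

A block has at most $R$ nodes. Take $k$ copies and add isolated nodes to reach $n$ nodes. There are at most $nb^h$ arcs, and regularity gives $\mathrm{OPT}\le\varepsilon n$. By (5), Proposition 3 applies with $t=\lceil2r/(\beta\eta_0)\rceil=O_\varepsilon(\ln R)$ and $\eta=(1+\beta)^3e^{-h}$. We have $|U|\ge(1-\beta)e^{-h}kNN'$. For small $c_\varepsilon$, we also have $t^2s+t|T|\le\beta e^{-h}kNN'$. Therefore
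$$\mathrm{LP}\ge\frac{1-2\beta}{(1+\beta)^3}\,kN'\ge(1-\varepsilon)n.\qquad\square$$

### 4.4 Aggregated inequalities

Cutting planes often bound several failure variables at once. An *aggregated formulation* is defined as in Definition 1, with (2) replaced by
$$\sum_va_vy_v\le\ell(x,z),\qquad a\ge0.\tag{8}$$
This class contains the inequality $y(V)\le\mathrm{OPT}$, so no lower bound is possible for a single objective. We therefore allow the objective to count only the failures in a set $Y\subseteq V$. Let $\mathrm{LP}_Y=\max y(Y)$ and $\mathrm{OPT}_Y=\max_C|D(C)\cap Y|$.

**Theorem 3** *In the setting of Theorem 1, every aggregated formulation of size at most $s_0/3$ admits a nonempty set $Y$ with*
$$\mathrm{LP}_Y/\mathrm{OPT}_Y=\Omega(g\ln R/\ln n).$$

*Proof* Replace each inequality (8) having $a\ne0$ by $\zeta\le\ell(x,z)$ and the inequalities $a_vy_v\le\zeta$ for $a_v>0$, where $\zeta$ is a new variable. The result is a monotone formulation of size at most $s_0$. Its greatest solution $(z^*,y^*)$ at $\bar x$ satisfies (7).

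Fix an inequality (8) and let $\rho=\ell(\bar x,z^*)$. Then $a_vy^*_v\le\rho$ for every $v$. Now attack one uniformly random source in each block, and average feasible extensions of these attacks in the aggregated formulation. We may assume that these are the extensions retained in Section 4.1. The average has $x=\bar x$, $z\le z^*$ and, by regularity, $y_v\ge\delta/2$ on $T$. Therefore
$$\sum_{v\in T}a_v\le2\rho/\delta.$$

Include each target in $Y$ independently with probability $\nu=\delta/\sqrt N$. If $\rho>0$, the *load* $Z=\sum_{v\in Y}a_vy^*_v/\rho$ is a sum of independent terms in $[0,1]$ with total mean at most $2/\sqrt N$. Hence $\mathbb EN^{Z/2}\le e^2$ and $\Pr(Z>L)\le e^2N^{-L/2}$. If $\rho=0$, all terms $a_vy^*_v$ vanish. There are at most $n^2$ inequalities with $a\ne0$. So, for some $L=O(\ln n/\ln R)$, all loads are at most $L$ with probability at least $1/2$.

Conditioning on $v\in Y$ increases each load by at most one. Whenever all loads are at most $L+1$, the vector equal to $y^*/(L+1)$ on $Y$ and zero elsewhere is feasible together with $(\bar x,z^*)$. By (7),
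$$\mathbb E\,\mathrm{LP}_Y\ge\frac{\nu\,y^*(T)}{2(L+1)}\ge\frac{gk\mu}{2(L+1)},\qquad\text{where }\mu=2\nu\delta N\ge\ln R.$$

Each $Z_u=|D(u)\cap Y|$ is binomial with mean at most $\mu$, so $\mathbb E(Z_u-3\mu)_+\le\mathbb Ee^{Z_u-3\mu}\le e^{-\mu}$. Since $\mathrm{OPT}_Y\le3k\mu+\sum_u(Z_u-3\mu)_+$,
$$\mathbb E\,\mathrm{OPT}_Y\le3k\mu+ne^{-\mu}\le4k\mu.$$
Comparing the two expectations gives a nonempty $Y$ with ratio at least $g/(8(L+1))$. □

## 5 Lower Bounds: Stochastic Setup

In the probabilistic model of [11], each of $Q$ scenarios retains every arc independently with probability $p$. The attacker minimizes the $\mathrm{CVaR}_\alpha$ of the number of operational nodes. Equivalently, the attacker maximizes the average number of failed nodes over the least damaging $1-\alpha$ fraction of the scenarios, and we measure the gap on this quantity.

A *monotone scenario formulation* has common variables $x,z$ and one vector $y^q\in[0,1]^V$ per scenario, subject to inequalities (1)–(2). Every attack, together with its $Q$ failure indicators, must extend to a feasible point. The risk objective is then applied to the values $y^q(V)$. The propagation constraints of the model CVaR-$F_1$-S in [11] have this form.

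**Corollary 2** *Fix $p\in(0,1]$, and let $R$ be sufficiently large in the setting of Theorem 1. With probability at least $1-Qe^{-\sqrt R}$ over the scenarios, every monotone scenario formulation of size at most $p^2s_0/2$ has gap at least $p^2g/2$, for every $\alpha\in(0,1)$.*

*Proof* Each pair of $U$ is joined by a unique path, which has two arcs. Let $U_q\subseteq U$ consist of the pairs whose path survives in scenario $q$, and let $\mu=p^2|U|$. Janson's inequality [8] gives $\Pr(|U_q|\le\mu/2)\le\exp(-\mu^2/(8\Delta))$. Here $\Delta$ is the sum of the joint survival probabilities over ordered pairs of paths that share an arc, including identical paths.

Paths that share an arc share a source or a target, so $\Delta\le2N\mu$. The probability above is therefore at most $\exp(-p^2\gamma N/32)\le e^{-\sqrt R}$.

Suppose that $|U_q|\ge\mu/2\ge p^2k\gamma N^2/4$ for every $q$. Each $U_q$ inherits the thinness and degree bounds of $U$. By (6) and $t=o(\gamma N)$, we have $t^2s+t|T|\le p^2k\gamma N^2/8$. Apply Proposition 3 to scenario $q$, with the other $y$-vectors set to zero. As in (7), this gives
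$$y^{q*}(T)\ge(p^2g/2)\cdot2k\delta N.$$
The vector $z^*$ is determined by (1) and the common upper bound on $z$, so it is the same for all $q$. Thus all the vectors $y^{q*}$ are feasible simultaneously. No attack disables more than $2k\delta N$ nodes in any scenario, and the claim follows. □

## 6 Conclusion

In this paper, we determined how much it can cost to strengthen the stage-by-stage model for CNPIN-1 within the monotone class. For any fixed gap $g\ge2$, $O(n^2/k)$ additional nonzeros always suffice, and some sparse networks of cascade depth two require this size up to a factor $O(\ln^2(n/k))$. Saving a polynomial factor in size can force a polynomial gap. Aggregated inequalities and scenario models obey similar bounds, under the conditions of Theorem 3 and Corollary 2.

Several questions remain open. The exponent of $g$ in the trade-off lies between $1$ and $29$, and we have not tried to optimize it. The proofs rely on the sign restrictions. Removing them would give a superlinear lower bound on real linear circuits for matrices with linear-size OR-circuits, whose analogue over $\mathrm{GF}(2)$ is left open in [7]. It would also be interesting to obtain a similar trade-off for the pairwise connectivity problem CNPIN-2.
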